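\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}\hspace{1mm}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\C}{\mathcal{C}}

\title{The Orbit index: near-optimal space--I/O trade-offs\\ for every space curve of the PGM-index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PGM-index adapts to a sorted array through one statistic, its \emph{space curve}, which gives the number of linear segments needed at each error. Its multicriteria version uses this curve to choose the fastest PGM-index that fits in a given space. We ask how fast \emph{any} index of that size can be.

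We answer the question for every curve, with no probabilistic assumption on the keys. Consider static arrays of $n$ distinct $w$-bit keys, $w\ge 2\log n+5$, that occupy $N$ pages and need at most $\mu(\varepsilon)$ segments at each error of $\varepsilon\ge1$ pages. Let $G$ be the number of iterations of $\varepsilon\mapsto\max\{2\varepsilon,N/\mu(\varepsilon)\}$ that lead from $1$ to $N/S$. We design an in-memory index of $O(S\log w)$ bits that looks up a uniformly random key of any such array in $O(1+G)$ expected I/Os. We prove that every $S$-bit index, whatever models it uses, needs $\Omega(1+G)$ expected I/Os on some such array.

For power laws with exponent $b\neq1$, the two I/O bounds differ by an additive constant. For example, if $\mu(\varepsilon)=\max\{1,N/\varepsilon^b\}$ with $b>1$, both are $\log_b\log(2N/S)\pm O(1)$. This is exponentially less than the cost of the PGM-index. Finally, allowing a factor $O(w\log^4N)$ in space, we extend both bounds to skewed queries. For sufficiently skewed or worst-case queries, the PGM-index turns out to be optimal up to an additive constant.
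\end{abstract}

\section{Introduction}\label{sec:intro}

Learned indexes promise that regular data can be searched quickly with very little memory~\cite{Kraska}. To rely on this promise, a designer needs to measure the regularity of a dataset, and to know what query cost that regularity permits within a given memory budget.

In this paper we study the question for a static sorted array $A$ stored in $N$ pages of external memory. An index of $S$ bits resides in internal memory. The query $\mathit{lookup}(x)$ must fetch the page that holds the key $x$, and we count the pages read. Once that page is known, rank and predecessor queries take at most one more I/O, and range queries take a scan.

\myparagraph{Background and related work}
The PGM-index of Ferragina and Vinciguerra~\cite{PGM} covers the points $(A[i],i)$ with the fewest segments of error $\varepsilon$, and corrects the predicted position by binary search. We call the number of segments, as a function of $\varepsilon$, the \emph{space curve} of $A$. The same paper poses the \emph{multicriteria problem}: minimise the query time under a space bound, or the space under a time bound. It solves the problem within the family of PGM-indexes, helped by the empirical finding that space curves are close to power laws $a\varepsilon^{-b}$. It also suggests, when discussing the compression of slopes, that this geometric setting should have an entropy-like measure of difficulty. This leaves open whether the best PGM-index is anywhere near the best index, and what the space curve says about the intrinsic cost of searching.

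Faster searches are known mostly for random keys. Interpolation search takes about $\log\log n$ probes on independent uniform keys~\cite{Perl,YaoYao}, which is optimal in the absence of an index~\cite{YaoYao}. Variants handle smooth densities~\cite{Willard} or retain the worst case of binary search~\cite{ITP}. In zero finding, a hybrid of the secant method and bisection is almost optimal on average for smooth Gaussian functions~\cite{Novak}. For learned indexes, independent gaps give the exponent $b=2$~\cite{FLV}, and independent keys allow sublogarithmic expected time~\cite{ZS23}. Chen and Zhang~\cite{ChenZhang} obtain a PGM-like hierarchy of doubly logarithmic height under such assumptions. The closest deterministic result is by Demaine, Jones and P\u{a}tra\c{s}cu~\cite{DJP}, who bound the query time by the logarithm of the ratio between the largest and the smallest gap. That ratio can be made arbitrarily large by a single gap.

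Existing lower bounds for learned indexes are of two kinds. Some count the bits of a predictor with a prescribed error~\cite{FL,ZS24}. Others bound the query time of an architecture in which a prediction is followed by a search based on comparisons~\cite{Alpay,Croquevielle}; among these, \cite{Alpay} also works with segment counts as functions of the error. Neither kind covers algorithms that compute with the keys they read. We will see that such algorithms can be exponentially faster.

\myparagraph{Our contribution}
We solve the multicriteria problem over all indexes, in the minimax sense. We fix an arbitrary upper bound $\mu$ on the space curve, for errors of at least one page, and determine the best guarantee that an index can give on all arrays obeying it. Errors are measured in pages, so $N/\mu(\varepsilon)$ is the average length of a segment. The answer is the number $G$ of iterations of
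\[
F(\varepsilon)=\max\{2\varepsilon,\;N/\mu(\varepsilon)\}
\]
needed to get from $1$ to $N/S$.
\begin{enumerate}
\item We design the \emph{Orbit index}. It takes $O(S\log w)$ bits and looks up a uniformly random key in $O(1+G)$ expected I/Os, on every array that obeys $\mu$. It stores no segment. Instead it recomputes lines from the pages it reads, following a schedule derived from the curve (Section~\ref{sec:upper}).

\item We prove that every $S$-bit index needs $\Omega(1+G)$ expected I/Os on some array that obeys $\mu$. There is no restriction on what the index stores or on how the query algorithm computes (Section~\ref{sec:lower}). Both bounds come from the same second-order recurrence, run with a constant slack in opposite directions.

\item For power laws with $b\ne1$, we close the gap in I/Os to an additive constant (Section~\ref{sec:multi} and Table~\ref{tab}). The cost is doubly logarithmic on both sides of $b=1$, with different rates, and logarithmic at $b=1$. For $b=2$ we obtain the $\log\log n$ of interpolation search, with independence replaced by a property that can be checked on the array.

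\item We extend the trade-off to query distributions in which no page has probability above $1/\nu$, with a gap of $O(w\log^4N)$ in space (Section~\ref{sec:skew}). When $\nu$ is small compared with the number of stored segments, the binary search of the PGM-index is optimal up to an additive constant.
\end{enumerate}
To our knowledge, these are the first matching bounds for unrestricted indexes in terms of how well the keys can be approximated by segments.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Curve $\mu(\varepsilon)$, truncated below at $1$ & PGM-index & Upper and lower bound here\\
\midrule
$N/\varepsilon^b$, \ $b>1$ & $\frac1b\log(N/S)+O(1)$ & $\log_b\log(2N/S)\pm O(1)$\\[3pt]
$\beta N/\varepsilon$, \ $\beta\le1$ & $\log(\beta N/S)+O(1)$ & $\Theta\bigl(1+\frac{\log(N/S)}{\log(2/\beta)}\bigr)$\\[3pt]
$(N/\varepsilon)^b$, \ $0<b<1$ & $\log(N/S^{1/b})+O(1)$ & $\log_r\log_{2S}(2N)\pm O(1)$\\
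\bottomrule
\end{tabular}
\caption{Expected I/Os to look up a uniformly random key, for $1\le S\le\mu(1)$ and $r=(1+\sqrt{4/b-3})/2$. The PGM-index has $S$ segments and uses binary search. Our upper bounds use $O(S\log w)$ bits, and our lower bounds hold for $S$ bits. Constants may depend on $b$.}
\label{tab}
\end{table}

\section{The space curve and its orbit}\label{sec:model}

Logarithms are binary unless a base is shown. Let $n\ge B$ be powers of two and let $N=n/B$. The array $A[0],\dots,A[n-1]$ holds increasing $w$-bit integers, where $w\ge2\log n+5$. Page $j$ contains $A[jB],\dots,A[jB+B-1]$ and their satellite data. A \emph{probe} reads one page and costs one I/O.

An \emph{$S$-bit scheme} consists of a builder and a query algorithm. The builder maps $A$ to a string of $S$ bits. The query algorithm sees this string and the query key, and probes pages adaptively. Computation is free. The two algorithms may share random bits, and may depend on $n,B,w$ and on the curve $\mu$ defined below. A lookup of a key of $A$ must probe the page of that key. The \emph{average cost} on $A$ is the expected number of probes for a uniformly random key of $A$. Since the rank of a key determines its page, our lower bounds hold for rank queries too, up to one I/O.

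\begin{definition}
For real $\varepsilon\ge1$, let $m_A(\varepsilon)$ be the least number of ranges into which the positions of $A$ can be split so that each range has a line $f$ with $|f(A[i])-i|\le\varepsilon B$ throughout. A \emph{curve} is a nonincreasing function $\mu:[1,\infty)\to[1,\infty)$, extended by $\mu(\varepsilon)=\infty$ for $\varepsilon<1$. The class $\C(\mu)$ consists of the arrays with $m_A(\varepsilon)\le\mu(\varepsilon)$ for all $\varepsilon\ge1$.
\end{definition}

Each value $m_A(\varepsilon)$ can be computed in linear time~\cite{ORourke}. Horizontal segments show that $m_A(\varepsilon)\le\max\{1,N/\varepsilon\}$, as in \cite[Lemma~2]{PGM}.

\begin{definition}
Let $F(\varepsilon)=\max\{2\varepsilon,N/\mu(\varepsilon)\}$, and let $F^j$ be its $j$-th iterate. The \emph{depth} $G(\ell)$ is the least $j\ge0$ such that $F^j(1)\ge\ell$.
\end{definition}

The intuition is that a window shorter than $N/\mu(\varepsilon)$ usually lies within one segment, so interpolating in it leaves an error $O(\varepsilon)$. To count probes more precisely, we must track both ends of the window. If they are at distances $d$ and $D$ from the target, then all scales between $d$ and $D$ affect the slope. For powers of two $d\le D$ and real $\sigma>0$, we therefore define
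\begin{equation}\label{eq:phi}
\Phi(\sigma;d,D)=\sum_{s\in\{d,2d,4d,\dots,D\}}s\,\mu(\sigma s).
\end{equation}
This is nonincreasing in $\sigma$. We will show that interpolation has error $O(\sigma d)$ for all but $O(\Phi)$ targets.

\begin{definition}
Let $\ell\ge1$ and $\kappa$ be powers of two, where $\kappa<1$ is allowed. The \emph{$\kappa$-orbit} of $\ell$ starts with $d_{-1}=d_0=\ell$. Given $d_{t-1}$ and $d_t$, let $\sigma_t$ be the least $\sigma\in\{1,\frac12,\frac14,\dots\}$ such that
\begin{equation}\label{eq:orbit}
\kappa\,\Phi(\sigma;d_t,d_{t-1})\le N,
\end{equation}
and let $\sigma_t=1$ if there is none. Put $d_{t+1}=\max\{1,\,d_t\min\{\frac12,\kappa\sigma_t\}\}$. The \emph{length} $L_\kappa(\ell)$ is the least $t\ge0$ with $d_t=1$.
\end{definition}

A large slack $\kappa$ gives a cautious orbit, which our algorithm follows. A small slack gives an optimistic orbit, which yields the lower bound. For constant slack, both have length $\Theta(G)$.

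\begin{lemma}\label{lem:depth}
If $k=|\log\kappa|$, then $G(\ell)/(2k+1)\le L_\kappa(\ell)\le(2k+4)\,G(\ell)$.
\end{lemma}
\begin{proof}
The function $F$ is nondecreasing, and the orbit at least halves until it reaches $1$.

For the upper bound, it suffices to show that $d_t\le F(\varepsilon)$ implies $d_{t+2k+4}\le\varepsilon$, for $\varepsilon\ge1$. Let $u=t+k+2$. If $d_u\le2\varepsilon$, we are done. Otherwise $d_t>2\varepsilon$, so $d_t\le N/\mu(\varepsilon)$. Take the power of two $\sigma<1$ with $\varepsilon\le\sigma d_u<2\varepsilon$. Then
\[
\Phi(\sigma;d_u,d_{u-1})\le2d_{u-1}\mu(\varepsilon)\le2^{-k}d_t\,\mu(\varepsilon)\le N/\kappa .
\]
Hence $\sigma_u\le\sigma$ and $d_{u+1}\le2^{k+1}\varepsilon$. Another $k+1$ steps complete the argument.

For the lower bound, it suffices to show that $d_t\le F^{2k+1}(d_{t+1})$. This is clear if $d_t\le2^{k+1}d_{t+1}$. Otherwise $\sigma_t<1$, so $\sigma_t$ satisfies~\eqref{eq:orbit}, and moreover $\sigma_td_t\le d_{t+1}/\kappa\le F^k(d_{t+1})$. The first term of $\Phi$ gives $\sigma_td_t\ge1$ and $F(\sigma_td_t)\ge\kappa d_t\ge2^{-k}d_t$. Applying $F$ another $k$ times proves the claim.
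\end{proof}

\section{The Orbit index}\label{sec:upper}

Fix $A\in\C(\mu)$. Let $g(j)=A[jB]$ be the first key of page $j$, and put $g(N)=2^w$. For every $\varepsilon\ge1$, the pages can be split into at most $\mu(\varepsilon)$ ranges, each having a line $f$ with $|f(g(j))-j|\le\varepsilon$. We fix one such \emph{$\varepsilon$-partition} for each $\varepsilon$. These partitions are used only in the analysis.

The \emph{target} of a query $x\ge g(0)$ is the page $i$ with $g(i)\le x<g(i+1)$. A \emph{bracket} is a pair $\lo\le i<\hi$ for which $g(\lo)$ and $g(\hi)$ are known. Its \emph{length} is $\hi-\lo$, and its \emph{estimate} is
\[
z=\lo+(\hi-\lo)\,\frac{x-g(\lo)}{g(\hi)-g(\lo)} .
\]
The index has two ingredients: a search procedure that shrinks a bracket, and a small structure that supplies the first bracket.

\subsection{The accuracy of interpolation}

The first step is to turn the segment counts, which are global, into a statement about most individual targets. We do so by summing the changes of slope across scales, an idea familiar from multiscale geometry~\cite{Jones}.

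\begin{lemma}\label{lem:cone}
Let $1\le d\le D$ be powers of two and $0<\eta\le2^{-7}$. All but $6\Phi(\eta;d,D)$ pages $i$ have the following property. For every query with target $i$, every bracket with $\hi-\lo\le2D$ and $\min\{i-\lo,\hi-i\}\le d$ satisfies $|z-i|\le2^8\eta d$.
\end{lemma}
\begin{proof}
Write $\Phi=\Phi(\eta;d,D)$. We may assume $\eta d\ge1$, since otherwise $\Phi=\infty$. Let $s_k=2^kd$ for $0\le k\le q$, where $s_q=D$, and let $P_k$ be the $\eta s_k$-partition. For $k<q$, let $J_k(i)$ be the intersection of the ranges of $P_k$ and $P_{k+1}$ that contain $i$. Consider the conditions
\begin{itemize}
\item[(a)] for every $k\le q$, the interval $[i-2s_k,i+2s_k]$ lies in one range of $P_k$;
\item[(b)] $\sum_{k<q}s_k/|J_k(i)|\le1$.
\end{itemize}
At most $\sum_k4s_k\mu(\eta s_k)=4\Phi$ pages violate (a). The sum $\sum_i1/|J_k(i)|$ counts the ranges in the common refinement of $P_k$ and $P_{k+1}$, so it is at most $2\mu(\eta s_k)$. By Markov's inequality, at most $2\Phi$ pages violate (b).

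Let $i$ satisfy both conditions, and let $\lambda_k$ be the slope of its line in $P_k$. Any two pages $j,j'$ in the range of that line satisfy
\begin{equation}\label{eq:line}
|\lambda_k(g(j)-g(j'))-(j-j')|\le2\eta s_k .
\end{equation}
Apply this, for $k$ and for $k+1$, to the two ends of $J_k(i)$. Their distance $\Delta$ is at least $4s_k$ and at least $|J_k(i)|/2$. Thus both slopes are positive, and $|\ln(1+y)|\le2|y|$ for $|y|\le\frac12$ gives
\[
|\ln(\lambda_{k+1}/\lambda_k)|\le12\eta s_k/\Delta\le24\eta s_k/|J_k(i)| .
\]
By (b), $|\ln(\lambda_0/\lambda_k)|\le24\eta$ for all $k$, and so $|\lambda_0/\lambda_k-1|\le48\eta\le1$.

Now let $|j-i|\le2D$ and $M=\max\{d,|j-i|\}$. The least $k$ with $|j-i|\le2s_k$ has $s_k\le M$. Then (a) and~\eqref{eq:line} give
$|\lambda_0(g(j)-g(i))-(j-i)|\le4\eta M+48\eta M$.
Also $0\le\lambda_0(x-g(i))\le1+2\eta d\le3\eta M$, by~\eqref{eq:line} for the pages $i+1$ and $i$. Therefore, with $\gamma=64\eta\le\frac12$,
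\begin{equation}\label{eq:cone}
|\lambda_0(g(j)-x)-(j-i)|\le\gamma\max\{d,|j-i|\}\qquad\text{whenever }|j-i|\le2D .
\end{equation}

Put $u=i-\lo$, $v=\hi-i$, $u'=\lambda_0(x-g(\lo))$ and $v'=\lambda_0(g(\hi)-x)$. These are all nonnegative, and
\[
z-i=\frac{v'(u'-u)-u'(v'-v)}{u'+v'} .
\]
If $u,v\le d$, then~\eqref{eq:cone} gives $|z-i|\le\gamma d$. If $u\le d<v$, it gives $u'\le3d/2$ and $v'\ge v/2$, so $|z-i|\le\gamma d+3\gamma d=2^8\eta d$. The case $v\le d<u$ is symmetric.
\end{proof}

\subsection{Searching along a schedule}

In this subsection, probing a position $p$ means the following. We first move $p$ to the nearest point of $[\lo,\hi]$. If $\lo<p<\hi$, we read page $p$ and replace the appropriate end of the bracket by $p$. In all cases $p$ is now an end of the bracket, and it becomes the \emph{marked} end. To \emph{bisect} is to probe $\lfloor(\lo+\hi)/2\rfloor$.

We begin with a safe routine in the style of the classic hybrids of interpolation and bisection. For powers of two $d>d'\ge1$, $\textsc{Shrink}(d,d')$ starts from a bracket of length at most $d$. While the length exceeds $d'$, it performs a \emph{round}: it computes $z$, probes $\lfloor z-d'/4\rfloor$ and $\lceil z+d'/4\rceil$, and bisects.

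\begin{lemma}\label{lem:shrink}
$\textsc{Shrink}(d,d')$ performs at most $\log(d/d')$ rounds. If $d'\ge2^{10}$, it performs at most $1+Y(i)$ rounds, where $Y$ depends only on the target and $\sum_iY(i)\le4d\,\mu(2^{-10}d')$.
\end{lemma}
\begin{proof}
After $k$ rounds the length is at most $d/2^k$, which proves the first claim.

Let $\varepsilon=2^{-10}d'\ge1$, and suppose that $\lo$ and $\hi$ lie in one range of the $\varepsilon$-partition. The chord that defines $z$ is within $\varepsilon$ of the line of that range at both ends, and hence in between. So $|z-i|\le2\varepsilon+1<d'/4$. The first two probes then leave a length at most $d'/2+2\le d'$, and this round is the last.

Consequently, round $k+1$ is followed by another only if the last page of some range is at distance less than $d/2^k$ from $i$. Let $Y(i)$ count the $k\in\{0,\dots,\log d\}$ for which there is such a page. Each $k$ is counted for at most $2\mu(\varepsilon)d/2^k$ targets. Summing over $k$ proves the second claim.
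\end{proof}

The main procedure normally spends one probe per step. It overshoots the estimate slightly, so that the probe replaces the far end of the bracket and thereby certifies the progress made.

A \emph{schedule} is a sequence of powers of two $d_{-1}\ge d_0>d_1>\dots>d_L\ge1$. Step $t$, for $0\le t<L$, is a \emph{halving step} if $d_{t+1}=d_t/2$, and a \emph{secant step} otherwise. Its \emph{weight} is $R_t=0$ for a halving step, and
\[
R_t=\Phi\bigl(2^{-10}d_{t+1}/d_t;\;d_t,d_{t-1}\bigr)
\]
for a secant step. The procedure \textsc{Search} starts from a bracket of length at most $2d_0$ and does the following for $t=0,\dots,L-1$.
\begin{enumerate}
\item In a halving step, bisect if the length is at most $2d_t$. Otherwise probe the point of the bracket at distance $d_t$ from the marked end.
\item In a secant step, compute $z$. Probe $\lceil z+d_{t+1}/2\rceil$ if $z\le(\lo+\hi)/2$, and $\lfloor z-d_{t+1}/2\rfloor$ otherwise.
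\item If the length still exceeds $2d_t$, which requires $t\ge1$, perform a \emph{repair}: bisect, then run $\textsc{Shrink}(d_{t-1},d_t)$ and $\textsc{Shrink}(d_t,d_{t+1})$.
\end{enumerate}
At the end, it bisects and, if $L\ge1$, runs $\textsc{Shrink}(d_{L-1},d_L)$.

\begin{lemma}\label{lem:search}
\textsc{Search} returns a bracket of length at most $d_L$ after $O(1+\log(d_0/d_L))$ probes. If the target is random and no page has probability above $1/\nu$, then the expected number of probes is at most $L+O(1+\sum_tR_t/\nu)$. The query and the initial bracket may depend on the target in any way.
\end{lemma}
\begin{proof}
By induction, step $t$ starts with length at most $2d_{t-1}$ and ends with length at most $2d_t$. So all calls to \textsc{Shrink} are legitimate. Each $\textsc{Shrink}(d_t,d_{t+1})$ is called at most twice, which gives the first claim.

For the second claim we may assume that all weights are finite. Then $d_{t+1}\ge2^{10}$ in every secant step. Call a secant step \emph{exceptional} if $i$ is among the at most $6R_t$ pages excluded by Lemma~\ref{lem:cone} for $d=d_t$, $D=d_{t-1}$ and $\eta=2^{-10}d_{t+1}/d_t$. Say that the search is \emph{on track} at $t$ if, before step $t$, either the length is at most $2d_t$ or the marked end is at distance less than $d_t$ from $i$. The search is on track at $0$, and at the step that follows any repair.

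Suppose that it is on track at $t$ and that step $t$ is not exceptional. We claim that no repair occurs and that it is on track at $t+1$. A halving step leaves length at most $d_t=2d_{t+1}$, as required. In a secant step we have $\min\{i-\lo,\hi-i\}\le d_t$, so Lemma~\ref{lem:cone} gives $|z-i|\le d_{t+1}/4$. Assume $z\le(\lo+\hi)/2$; the other case is symmetric. The probe lands to the right of $i$, at distance at most $\frac34d_{t+1}+1<d_{t+1}$, and becomes the marked end. Moreover, for the old bracket,
\[
z-\lo=\min\{z-\lo,\hi-z\}\le d_t+d_{t+1}/4 .
\]
The new length is therefore at most $d_t+d_{t+1}\le2d_t$, and the claim follows.

Thus each repair can be charged to a distinct exceptional step, and the expected number of repairs is at most $6\sum_tR_t/\nu$. A repair costs $O(1)$ probes, apart from the rounds counted by the functions $Y$ of Lemma~\ref{lem:shrink}. Such rounds arise only from secant steps. Since $d_t\mu(2^{-10}d_{t+1})$ is the first term of $R_t$, their expected total is $O(\sum_tR_t/\nu)$.
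\end{proof}

\subsection{Finding the first bracket}

Let $S$ be a power of two with $1\le S\le N$, and let $\ell=N/S$. We build the Patricia trie of the $S$ samples $g(0),g(\ell),g(2\ell),\dots$, and keep only its shape and the bit position tested at each internal node. This takes $O(S\log w)$ bits. The blind search of~\cite{StringB} (see also~\cite{Grossi}) finds the rank of any $x$ among the samples from this information and the value of one sample, which costs one probe. Two more probes give a bracket of length $\ell$, unless $x<g(0)$, in which case the query is already answered. For $S=1$ nothing needs to be stored.

The Orbit index then runs \textsc{Search} with the $K$-orbit of $\ell$ as its schedule, and reads the target page.

\begin{theorem}\label{thm:upper}
Let $\mu$ be a curve, and let $1\le S\le N$ and $K\ge2^{10}$ be powers of two. The Orbit index takes $O(S\log w)$ bits. On every $A\in\C(\mu)$, its average cost is at most
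\[
\bigl(1+O(1/K)\bigr)\,L_K(N/S)+O(1),
\]
and every lookup takes $O(1+\log(N/S))$ I/Os. The hidden constants are absolute.
\end{theorem}
\begin{proof}
In a secant step of the orbit, $\sigma_t$ satisfies~\eqref{eq:orbit} and $d_{t+1}/d_t=K\sigma_t$. Hence $R_t\le\Phi(\sigma_t;d_t,d_{t-1})\le N/K$. Apply Lemma~\ref{lem:search} with $\nu=N$.
\end{proof}

No prior knowledge of the data is required. Given $A$, the builder can take $\mu=m_A$ and evaluate it at the powers of two in $O(n\log n)$ time. It then stores the orbit as a mask of $1+\log N$ bits.

\section{The lower bound}\label{sec:lower}

We now show that the same sum $\Phi$ measures how much randomness can be hidden in an array of $\C(\mu)$. We compose random layers, one for each step of a schedule, and prove that almost every layer costs a probe. For later use, the construction occupies the first $\nu\le N$ pages, where $\nu$ is a power of two.

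\begin{definition}
A schedule with $d_{-1}\le\nu$, together with reals $\sigma_0,\dots,\sigma_{L-1}\in(0,1]$, is \emph{hard for $\nu$} if, for every $0\le t<L$,
\[
\Phi(\sigma_t;d_t,d_{t-1})\ge64\nu
\qquad\text{and}\qquad
\delta_t:=\frac{d_{t+1}}{\sigma_td_t}\le\frac14 .
\]
\end{definition}

In particular, $d_{t-1}\le4^{1-t}d_{-1}$ for $t\ge0$.

\subsection{The hard arrays}

We first describe each page by one real number. Let $X:\{0,\dots,N-1\}\to[0,3N)$ satisfy $X(j+1)-X(j)\ge1/N$, and define
\begin{equation}\label{eq:keys}
A_X[jB+r]=\lfloor8nX(j)\rfloor+r\qquad(0\le r<B).
\end{equation}
These keys are increasing and smaller than $25n^2\le2^w$. Each key of page $j$, divided by $8n$, is within $1/(8N)$ of $X(j)$. Suppose that a line $f$ with slope in $(0,N]$ has $|f(X(j))-j|\le e$ on a range of pages. Then the line $x\mapsto B\,(f(x/(8n))+\frac12)$ covers the keys of these pages with an error of at most
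\begin{equation}\label{eq:round}
e+5/8\ \text{ pages.}
\end{equation}

\myparagraph{The tiles}
Fix a hard schedule and an index $t$, and put $c(s)=\lfloor\mu(\sigma_ts)/16\rfloor$. \emph{Layer $t$} covers $[0,\nu)$ from left to right with half-open \emph{tiles} of lengths $d_{t-1},d_{t-1}/2,\dots,d_t$, in this order. For each length $s$ we lay as many tiles as fit, subject to having at most $c(s)$ tiles of length at least $s$.

The tiles do cover $[0,\nu)$. Otherwise there would be exactly $c(s)$ tiles of length at least $s$, for every $s$, and their total length would be at least
\[
\tfrac12\sum_s s\,c(s)\ \ge\ \tfrac12\bigl(\Phi(\sigma_t;d_t,d_{t-1})/16-2d_{t-1}\bigr)\ \ge\ \nu .
\]
Each tile starts at a multiple of its length. Hence the tiles of layer $t+1$ refine those of layer $t$.

\myparagraph{The maps}
For a tile $v=[p,p+s)$ of layer $t$, let $h=\sigma_ts/32$. Draw $\theta_v=(\theta,\theta')$ uniformly from $[0,h]^2$, independently for all tiles of all layers. On $v$, define
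\[
\varphi_t(y)=y+(1-\alpha)\theta-\alpha\theta',\qquad\text{where }\alpha=(y-p)/s .
\]
On $[\nu,N)$, let $\varphi_t$ be the identity. The map $\varphi_t$ sends each tile into itself and moves its points by at most $h$. It has slope in $[\frac{15}{16},1]$ on each tile, and it can only jump upwards between tiles. Let
\[
X=\varphi_0\circ\varphi_1\circ\dots\circ\varphi_{L-1}.
\]
Since $L\le\log N$, we have $X(j+1)-X(j)\ge(15/16)^L\ge1/N$.

\begin{lemma}\label{lem:member}
For every outcome and every $\varepsilon\ge1$, at most $3\lfloor\mu(\varepsilon)/16\rfloor$ cuts split the pages into ranges, each having a line $f$ with slope in $(0,N]$ and $|f(X(j))-j|\le3\varepsilon/8$. Consequently $A_X\in\C(\mu)$.
\end{lemma}
\begin{proof}
Call layer $t$ \emph{coarse} if $d_{t+1}>\varepsilon/4$, \emph{fine} if $d_{t-1}\le\varepsilon/4$, and \emph{middle} otherwise. The coarse layers come first and the fine layers come last. There are at most two middle layers.

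Call a tile of layer $t$ and length $s$ \emph{large} if $\sigma_ts\ge\varepsilon$. The large tiles form a prefix of their layer, and there are at most $\lfloor\mu(\varepsilon)/16\rfloor$ of them. In a coarse layer all tiles are large, because $\sigma_td_t\ge4d_{t+1}>\varepsilon$. We cut at the right ends of the large tiles of the middle layers and of the last coarse layer.

Consider a page $j$ in one of the resulting ranges. For every $t$, the layers after $t$ keep $j$ within its tile of layer $t$. In particular, the fine layers keep $j$ within one tile of the first fine layer, so they take it to a point $y$ with $|y-j|\le\varepsilon/4$.

Each middle layer either acts on the whole range by one affine formula, or moves each point by at most $\varepsilon/32$. Let $W$ be the composition of these affine formulas, with the identity in the second case. The middle layers take $y$ to within $\varepsilon/16$ of $W(y)$, and $W$ has slope at least $\frac12$. The coarse layers act on the whole range by one affine map $V$. Thus $f=W^{-1}\circ V^{-1}$ satisfies $|f(X(j))-j|\le\varepsilon/8+\varepsilon/4$, and its slope is at most $(16/15)^L\le N$.

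The last claim follows from~\eqref{eq:round}, since $3\varepsilon/8+5/8\le\varepsilon$ and $1+3\lfloor\mu(\varepsilon)/16\rfloor\le\mu(\varepsilon)$.
\end{proof}

\subsection{Removing the index}

An index with far fewer bits than there are tiles knows little about a typical tile. It could still become informative when combined with probes into other tiles. The next lemma controls this effect. It is in the spirit of the presampling arguments for auxiliary input~\cite{Coretti,Unruh}, and uses standard facts on mutual information~\cite{Cover}.

Suppose that some disjoint sets of pages, called \emph{blocks}, carry independent random variables $\theta_v$. The pages of block $v$ are determined by $\theta_v$, and the pages outside all blocks are fixed. The query is a function of $(v,\omega,\theta_v)$, where the random pair $(v,\omega)$ is independent of the variables $\theta$, and no block $v$ has probability above $\pi$. A \emph{blind algorithm for $v$} is a deterministic algorithm, allowed to stop at any time, that learns about $\theta_v$ only through the query and its probes in $v$.

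\begin{lemma}\label{lem:advice}
Let $H,S\ge1$, and let $\mathcal E$ be an event determined by $v,\omega,\theta_v$ and the list of the first $H$ pages probed. Suppose that $\Pr[\mathcal E\mid v]\le P$ for every $v$ and every blind algorithm for $v$. Then every $S$-bit scheme has $\Pr[\mathcal E]\le P+3(HS\pi)^{1/3}$.
\end{lemma}
\begin{proof}
Fix the random bits of the scheme. We may assume $\xi=HS\pi<1$. Colour the blocks independently and uniformly with $\Gamma=\lceil H\xi^{-1/3}\rceil$ colours. Abort the run when it is about to probe a block other than $v$ that has the colour of $v$. The original run does not depend on the colouring, so an abort within the first $H$ probes has probability at most $H/\Gamma\le\xi^{1/3}$.

Now fix the colouring. Let $Z_v$ consist of the index and of all $\theta_u$ such that $u$ and $v$ have different colours. The run with aborts is a function of $(v,\omega,\theta_v,Z_v)$. The blocks of a colour class $V$ share the same $Z_v=Z$. By independence,
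\[
\sum_{v\in V}I(\theta_v;Z)\le I\bigl((\theta_v)_{v\in V};Z\bigr)
=I\bigl((\theta_v)_{v\in V};\text{index}\mid(\theta_u)_{u\notin V}\bigr)\le S .
\]
So the average of $I(\theta_v;Z_v)$ over the random block $v$ is at most $\Gamma S\pi\le2\xi^{2/3}$.

Replace $\theta_v$ by a copy independent of $Z_v$, letting the algorithm stop wherever its behaviour is undefined. By Pinsker's inequality, this changes the probability of $\mathcal E$ given $v$ by at most $\sqrt{I(\theta_v;Z_v)}$. By concavity, the average change is at most $\sqrt2\,\xi^{1/3}$. After the replacement, each value of $Z_v$ defines a blind algorithm, for which the probability is at most $P$.
\end{proof}

\subsection{One probe per layer}

Look up a uniformly random key from the first $\nu$ pages of $A_X$, and let $i$ be its page. Let $v$ be the tile of layer $t$ that contains $i$. Among the first $H$ probes, let $p$ and $q$ be the first and the second that fall in $v$, when they exist. We say that layer $t$ is \emph{$H$-lucky} if one of the following holds:
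\begin{itemize}
\item[(i)] some page outside $v$ is at distance less than $2d_{t+1}$ from $i$;
\item[(ii)] $|p-i|<2d_{t+1}$;
\item[(iii)] $|p-i|\ge2d_t$ and $|q-i|<2d_{t+1}$.
\end{itemize}
The third case is the important one. A tile has two free parameters, so one probe far from the target does not determine its slope.

\begin{lemma}\label{lem:lucky}
For every $S$-bit scheme, layer $t$ is $H$-lucky with probability at most
$400\,\delta_t+3(HSd_{t-1}/\nu)^{1/3}$.
\end{lemma}
\begin{proof}
Fix the parameters of all other layers, and the offset of the query key within its page. We apply Lemma~\ref{lem:advice} with the tiles of layer $t$ as blocks, $\omega=i$ and $\pi=d_{t-1}/\nu$. It remains to analyse a blind algorithm for a fixed tile $v$ of length $s$, with $h=\sigma_ts/32$ and $i$ uniform in $v$.

Case (i) has probability at most $4d_{t+1}/s\le4\delta_t$.

Let $\zeta=\varphi_{t+1}\circ\dots\circ\varphi_{L-1}$, which is fixed, and let $Y(j)=\varphi_t(\zeta(j))$. The query is a fixed function of $Y(i)$, and page $j$ is a fixed function of $Y(j)$. Hence there are partial functions $P$ and $Q$ with $p=P(Y(i))$ and $q=Q(Y(i),Y(p))$. We also note that fewer than $4d_{t+1}$ pages are at distance less than $2d_{t+1}$ from any given page.

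For fixed $i$, the value $Y(i)$ lies in $v$. Its density is at most $2/h$, because one of the coefficients $\alpha$ and $1-\alpha$ is at least $\frac12$. So case (ii) has probability at most
\[
\frac1s\int_v\frac2h\sum_{i\in v}\mathbf 1\bigl[|P(y)-i|<2d_{t+1}\bigr]\,dy\ \le\ \frac{8d_{t+1}}h\ \le\ 256\,\delta_t .
\]

For case (iii), fix pages $i,j\in v$ with $|i-j|\ge2d_t$. The map $\zeta$ sends each aligned interval of length $d_t$ into itself, so $|\zeta(i)-\zeta(j)|\ge d_t$. The affine map $\theta_v\mapsto(Y(i),Y(j))$ has determinant of absolute value $|\zeta(i)-\zeta(j)|/s$. Therefore this pair has density at most $s/(h^2d_t)$. Moreover, $Y(j)$ ranges over a fixed interval $I_j$ of length $h$. Summing over the possible values $j$ of $p$, case (iii) has probability at most
\[
\frac1s\sum_{j\in v}\int_{\{y\in v:\,P(y)=j\}}\int_{I_j}\frac{s}{h^2d_t}\sum_{i\in v}\mathbf 1\bigl[|Q(y,y')-i|<2d_{t+1}\bigr]\,dy'\,dy .
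\]
The sets $\{y\in v:P(y)=j\}$ are disjoint, so this is at most $4s\,d_{t+1}/(h\,d_t)=128\,\delta_t$. The three cases total less than $400\,\delta_t$.
\end{proof}

Call the aligned intervals of $d_{-1}$ pages \emph{cells}. Each tile lies in one cell. For $-1\le t\le L$, let $\tau_t$ be the time of the first probe that is in the cell of $i$ and at distance less than $2d_t$ from $i$. Then $\tau_{-1}\le\tau_0\le\dots\le\tau_L$, and the lookup costs at least $\tau_L$.

\begin{lemma}\label{lem:progress}
If $\tau_{t+1}\le H$ and layer $t$ is not $H$-lucky, then $\tau_{t+1}\ge\min\{\tau_t+1,\tau_{t-1}+2\}$.
\end{lemma}
\begin{proof}
Since (i) fails, the probe at time $\tau_{t+1}$ falls in $v$. Since (ii) fails, it is not the first to do so. If it is the second, then $|p-i|<2d_t$ because (iii) fails, and so $\tau_t<\tau_{t+1}$. Otherwise two earlier probes fall in $v$. Both are within $d_{t-1}$ of $i$, so $\tau_{t-1}+2\le\tau_{t+1}$.
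\end{proof}

\begin{proposition}\label{prop:lower}
Suppose that a schedule is hard for $N$ and that $1\le S\le N/d_{-1}$. Then every $S$-bit scheme has average cost at least $L-400\sum_t\delta_t-O(1)$ on some $A\in\C(\mu)$.
\end{proposition}
\begin{proof}
Let $U_t$ be the number of layers $u<t$ that are $(u+1)$-lucky. We claim that $\tau_t\ge t-U_t$. This is trivial for $t\le0$. For the inductive step there are three cases. If $\tau_{t+1}>t+1$, there is nothing to prove. If layer $t$ is $(t+1)$-lucky, then $\tau_{t+1}\ge\tau_t\ge t+1-U_{t+1}$. Otherwise the claim follows from Lemma~\ref{lem:progress} with $H=t+1$ and the hypotheses for $t$ and $t-1$.

By Lemma~\ref{lem:lucky},
\[
\mathbb E[U_L]\le400\sum_t\delta_t+3\sum_{t\ge0}\bigl((t+1)4^{1-t}\bigr)^{1/3}=400\sum_t\delta_t+O(1).
\]
So the bound holds in expectation over $A_X$, and hence for some outcome. By Lemma~\ref{lem:member}, that outcome is in $\C(\mu)$.
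\end{proof}

\begin{theorem}\label{thm:lower}
Let $\mu$ be a curve, and let $1\le S\le N$ and $K\ge2^{10}$ be powers of two. Every $S$-bit scheme has average cost at least
\[
(1-800/K)\,L_{1/K}(N/S)-O(1)
\]
on some $A\in\C(\mu)$. The hidden constant is absolute.
\end{theorem}
\begin{proof}
Take the $(1/K)$-orbit of $N/S$ and drop its last step, if it has one. Each remaining step has $d_{t+1}=\sigma_td_t/K$. The value $\sigma_t/2$ violates~\eqref{eq:orbit}, so $\Phi(\sigma_t/2;d_t,d_{t-1})>KN$. With the parameters $\sigma_t/2$, the schedule is therefore hard for $N$ and has $\delta_t=2/K$. Apply Proposition~\ref{prop:lower}.
\end{proof}

\section{The multicriteria trade-off}\label{sec:multi}

\myparagraph{Arbitrary curves}
Take $K=2^{10}$ in Theorems~\ref{thm:upper} and~\ref{thm:lower} and apply Lemma~\ref{lem:depth}. Since every lookup costs at least one probe, we obtain the result announced in the introduction.

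\begin{corollary}\label{cor:main}
Let $\mu$ be a curve and let $1\le S\le N$ be a power of two. With $O(S\log w)$ bits, average cost $O(1+G(N/S))$ is achievable on all of $\C(\mu)$. With $S$ bits, average cost $\Omega(1+G(N/S))$ is necessary on some array of $\C(\mu)$.
\end{corollary}

Since $G(2\ell)\le G(\ell)+1$, the factor $\log w$ in space can be exchanged for $O(\log\log w)$ additional I/Os. Read in the other direction, the corollary says that a budget of $t$ I/Os, for $t$ above a constant, corresponds to $1+N/F^{\Theta(t)}(1)$ bits, up to a factor $O(\log w)$.

\myparagraph{Power laws}
For the curves fitted in~\cite{PGM} we can be more precise, by letting the slack vary from step to step.

\begin{theorem}\label{thm:power}
Fix $b>0$ and let $\mu(\varepsilon)=\max\{1,a\varepsilon^{-b}\}$ with $a>0$. Let $1\le S\le N$ be a power of two and $\ell=N/S$. Suppose that $\beta=\max_{1\le\varepsilon\le\ell}a\varepsilon^{1-b}/N$ is at most $1$, and put
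\[
\Lambda=1+\frac{\log\ell}{\log(2/\beta)},\qquad
r=\begin{cases}b&\text{if }b>1,\\[2pt] \bigl(1+\sqrt{4/b-3}\bigr)/2&\text{if }b<1.\end{cases}
\]
If $b\ne1$, average cost $\log_r\Lambda+O(1)$ is achievable on all of $\C(\mu)$ with $O(S\log w)$ bits, and every $S$-bit scheme has average cost at least $\log_r\Lambda-O(1)$ on some array of $\C(\mu)$. If $b=1$, both bounds are $\Theta(\Lambda)$. The constants depend only on $b$.
\end{theorem}

The assumption on $\beta$ just says that, for $\varepsilon\le\ell$, the power law does not exceed the trivial bound $N/\varepsilon$.

\begin{proof}
If $b=1$, then $F$ multiplies its argument by $\max\{2,1/\beta\}$ until it reaches $N$. So $1+G(\ell)=\Theta(\Lambda)$, and Corollary~\ref{cor:main} applies. Now let $b\ne1$. We need two observations.

First, $\mu(\varepsilon)\le\max\{1,\beta N/\varepsilon\}$ for $1\le\varepsilon\le\ell$. By Lemma~\ref{lem:shrink}, $O(1)$ expected probes reduce a bracket of length $d\le\ell$ to length $O(1+\beta d)$. Together with $O(1)$ bisections, this gains a factor $2/\beta$ or ends the search. So any factor $(2/\beta)^{O(1)}$ can be gained at expected cost $O(1)$.

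Second, associate with step $t$ of a schedule the number $e$ defined by
\[
2^e=\frac aN\Bigl(\frac{d_t}{d_{t+1}}\Bigr)^{b}\max\{d_t^{1-b},\,d_{t-1}^{1-b}\}.
\]
The quantities $s\cdot a(\sigma s)^{-b}$ in~\eqref{eq:phi} form a geometric progression. Hence $R_t/N=O(2^e+d_{t-1}/N)$ whenever $d_{t+1}\ge2^{10}$. Also, the choice $\sigma_t=\min\{1,(d_{t+1}/d_t)(2^e/64)^{1/b}\}$ gives
\begin{equation}\label{eq:delta}
\Phi(\sigma_t;d_t,d_{t-1})\ge64N,\qquad\delta_t=\max\{d_{t+1}/d_t,\;(64/2^e)^{1/b}\}.
\end{equation}

Let $x_j=Cr^j\log(2/\beta)\pm j$ for $j\ge0$, where $C$ is a large constant depending on $b$. The sign will be $+$ for the upper bound and $-$ for the lower bound.
\begin{itemize}
\item If $b>1$, let $D_j$ be $2^{x_j}\beta^{1/(b-1)}$ rounded down to a power of two. The step from $D_{j+1}$ to $D_j$ has $e=x_{j+1}-bx_j+O(1)$.
\item If $b<1$, let $D_j$ be $\ell\,2^{-x_j}\beta^{-1/(1-b)}$ rounded down to a power of two. The step from $D_j$ to $D_{j+1}$, preceded by $D_{j-1}$, has $e=b(x_{j+1}-x_j)-(1-b)x_{j-1}+O(1)$. Here $br^2-br-(1-b)=0$.
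\end{itemize}
In both cases the exponential terms cancel, leaving $e=\mp|b-1|\,j+O(1)$. For large $C$, the terms $D_j$ and $D_{j+1}$ differ by a factor at least $2^{j+2}$; moreover $D_0>2^{10}$ if $b>1$, and $D_0\le\ell$ if $b<1$. Up to rounding, $D_j$ lies in $[1,\ell]$ exactly when $x_j\le\log\ell+\log(1/\beta)/|b-1|$. So there are $\log_r\Lambda\pm O(1)$ such terms.

For the upper bound, we obtain a bracket of length $\ell$ as in Theorem~\ref{thm:upper}. If $b>1$, we run \textsc{Search} from $d_{-1}=d_0=\ell$ through the terms below $\ell$, and finish by the first observation. If $b<1$, we reach $D_1$ by the first observation, which already suffices when $D_1\le2^{10}$. Otherwise we run \textsc{Search} from $(d_{-1},d_0)=(D_0,D_1)$, replace the first term that is at most $2^{10}$ by $2^{10}$, and finish by bisection. In either case one step is shortened, which only lowers its $e$. Therefore $\sum_tR_t/N=O(1)$, and Lemma~\ref{lem:search} gives the claim.

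For the lower bound, take the terms in $[1,\ell]$ with $j\ge j_0$, in decreasing order, the largest being $d_{-1}$. If there are fewer than two, the claim is trivial. By~\eqref{eq:delta}, the values $\delta$ are bounded by a decreasing geometric sequence in $j$. For a large constant $j_0$, they are all at most $\frac14$ and have sum $O(1)$. Proposition~\ref{prop:lower} gives the claim.
\end{proof}

For example, suppose that the keys need at most $\max\{1,n/e^b\}$ segments at every error of $e\ge B$ positions, with $b>1$. Then $\beta=B^{1-b}$, and the cost is $\log_b\log_{2B}(2n/S)\pm O(1)$. So the size of the index falls doubly exponentially with the number of I/Os allowed, whereas each step of binary search saves only a factor $2^b$. The exponent $1.16$ fitted in~\cite{PGM} to Web logs is in this regime, although that fit covers only a limited range of errors. For $b=\frac12$, the exponent of a smooth curved rank function, $r$ is the golden ratio, the familiar order of convergence of the secant method.

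\section{The distribution-aware trade-off}\label{sec:skew}

So far, all keys were equally likely to be queried. Skew can help an index that knows the distribution, as in the distribution-aware variant of~\cite{PGM}. It can also hurt, because the queries may concentrate where the array is irregular.

Let $1\le\nu\le N$ be a power of two. A distribution on the keys of $A$ is \emph{$\nu$-spread} if no page has probability above $1/\nu$. In this section the builder also receives the distribution. We write $L^\nu_\kappa$ for the length of the orbit obtained by replacing $N$ with $\nu$ in~\eqref{eq:orbit}. Lemma~\ref{lem:depth} holds with the same replacement in $F$.

\begin{theorem}\label{thm:skew}
Let $\mu$ be a curve, and let $E\ge1$ and $K\ge2^{10}$ be powers of two with $16\le\mu(E)\le N/E$. Let $M$ be the largest power of two not exceeding $\mu(E)/16$, and let $\ell=\min\{E,\max\{1,\nu/M\}\}$.
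\begin{itemize}
\item[(a)] There is an index of $O(\mu(E))$ words whose expected cost, on every $A\in\C(\mu)$ and every $\nu$-spread distribution, is at most
\[
\log(E/\ell)+\bigl(1+O(1/K)\bigr)L^\nu_K(\ell)+O(1).
\]
\item[(b)] For every scheme with $1\le S\le\mu(E)/\log^4(2N)$ bits, there are $A\in\C(\mu)$ and a $\nu$-spread distribution on which the expected cost is at least
\[
\log(E/\ell)+(1-800/K)\,L^\nu_{1/K}(\ell)-O(1).
\]
\end{itemize}
\end{theorem}
\begin{proof}
(a) A PGM-index with an error of $E$ pages takes $O(\mu(E))$ words~\cite[Theorem~1]{PGM}. With two probes it gives a bracket of length $O(E)$. We bisect $\log(E/\ell)+O(1)$ times and then run \textsc{Search} on the orbit of $\ell$. As in Theorem~\ref{thm:upper}, every weight is at most $\nu/K$, and Lemma~\ref{lem:search} applies.

(b) We may assume $E\ge2$. As in Theorem~\ref{thm:lower}, the orbit of $\ell$ gives a schedule that is hard for $\nu$, with $d_{-1}=\ell$, $\delta_t=2/K$ and $L\ge L^\nu_{1/K}(\ell)-1$. Let $X^\circ$ be its random map, which is the identity if $L=0$.

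If $\ell=E$, we use $X=X^\circ$ and query the first $\nu$ pages uniformly.

If $\ell<E$, we hide each of the first $M$ cells of $X^\circ$ in its own \emph{window} of $E$ pages. This is possible since $ME\le N$. For $0\le c<M$, draw $o_c$ independently and uniformly from $\{0,\ell,\dots,E-\ell\}$. For $0\le y<E$, put
\[
X(cE+y)=3cE+\begin{cases}
y&\text{if }y<o_c,\\
E+X^\circ(c\ell+y-o_c)-c\ell&\text{if }o_c\le y<o_c+\ell,\\
2E+y&\text{if }y\ge o_c+\ell,
\end{cases}
\]
and put $X(j)=3j$ for $j\ge ME$. Call the pages of the middle case \emph{hot}. We query the $M\ell\ge\nu$ hot pages uniformly, which is a $\nu$-spread distribution.

We check that $A_X\in\C(\mu)$. The values of $X$ lie in $[0,3N)$, and their increments are at least $1/N$. We have $|X(j)/3-j|\le2E/3$ for all $j$, so by~\eqref{eq:round} one segment suffices for $\varepsilon\ge E$. For $\varepsilon<E$, we add to the cuts of Lemma~\ref{lem:member} at most $3M$ cuts, at the ends of the windows and of their hot parts. This gives at most $1+6\mu(\varepsilon)/16\le\mu(\varepsilon)$ segments.

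In both cases, let $H=\log(2N)$ and $\rho=\log(E/\ell)$, so that $\rho+L\le H$. Once the offsets are fixed, a scheme for $X$ is a scheme for $X^\circ$, in which the probes of pages that are not hot are idle steps. We define $\tau_t$ and lucky layers through this correspondence. If $L\ge1$, then $\ell>1$ and so $\nu\ge M\ell$. Also $M>\mu(E)/32$, which gives $HS/M\le32/H^3$. By Lemma~\ref{lem:lucky}, the number $U$ of $H$-lucky layers satisfies $\mathbb E[U]\le800L/K+O(1)$.

If $\tau_L\le H$, then Lemma~\ref{lem:progress} and the induction of Proposition~\ref{prop:lower} give $\tau_L\ge\tau_{-1}+L-U$. If $\tau_L>H$, then $\tau_L>\rho+L$. So the cost is always at least
\[
\min\{\tau_{-1},\rho\}+L-U .
\]

It remains to show that $\mathbb E[\min\{\tau_{-1},\rho\}]\ge\rho-O(1)$ when $\ell<E$. Fix $X^\circ$ and apply Lemma~\ref{lem:advice}, with the windows as blocks and the offsets as their variables. Here $\pi=1/M$, and $\omega$ is the position of the query key within the hot part. The query key does not depend on $o_c$. A probe in window $c$ that misses the hot part reveals only on which side that part lies. So a blind algorithm reaches the hot part within $k$ probes for at most $2^k-1$ of the $2^\rho$ offsets. It follows that
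\[
\Pr[\tau_{-1}\le k]\le2^{k-\rho}+3(HS/M)^{1/3}=2^{k-\rho}+O(1/H).
\]
Summing over $0\le k<\rho$ bounds $\rho-\mathbb E[\min\{\tau_{-1},\rho\}]$ by a constant.
\end{proof}

If $\nu\le M$, then $\ell=1$ and both bounds are $\log E\pm O(1)$, the cost of the PGM-index with binary search. Taking $\nu=1$ shows that the same lower bound holds for the worst-case query. Thus, up to a factor $O(w\log^4N)$ in space, the design of~\cite{PGM} is optimal for worst-case queries on every curve covered by the theorem. On power laws with $b\ne1$, it is exponentially far from optimal for uniform queries.

\section{Conclusions and future work}

We have shown that the space curve determines the best average-cost guarantee available to any index, up to a constant factor in I/Os and a factor $O(\log w)$ in space. The guarantee is the number of times one must replace an error by the average length of the segments with that error, at least doubling it each time. For power laws with exponent other than $1$, the number of I/Os is determined up to an additive constant. In this sense the depth $G$ is a geometric measure of difficulty for searching. We do not address the corresponding question of~\cite{PGM} for the compression of slopes.

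Our optimality is over the class of arrays below a given curve, and a particular array may be easier. It would be interesting to obtain a version that adapts to different curves in different parts of the array, or that exploits regularity within a page. It also remains to close the gaps in space and to support updates. Finally, we have not optimised the constants or run experiments. Since \textsc{Search} can replace the final binary search of an error-bounded learned index at the price of one word, tuning its schedule on real data is a natural next step.

\end{document}
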